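# SHORT PROOFS FOR THE ROBUST KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust knapsack problem at most $\Gamma$ item weights may exceed their nominal values, each by a given amount. We give simpler proofs of the two central results of Monaci and Pferschy on this problem. The first is the worst-case ratio between the robust and the nominal optimum. If every item fits on its own with its increased weight and $\delta>0$ is the largest relative increase, this ratio is $1/(1+\lceil\delta\rceil)$ for $\Gamma=1$ and $1/(1+\lceil2\delta\rceil)$ for $\Gamma\ge2$. The second result is an $O(n\log n)$ algorithm for the fractional problem with $n$ items. We derive it from one explicit formula and binary search, and we remove the original assumption that all items have the same relative increase. In addition, we correct the worst-case ratio of the fractional problem for $\Gamma<1+\delta$, again assuming that every item fits on its own.

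**Key words.** knapsack problem, robust optimization, price of robustness, parametric search

**AMS subject classifications.** 90C27, 90C05, 90C17

## 1. Introduction

A solution computed from estimated data may turn out to be infeasible once the true data are known. Bertsimas and Sim [2] proposed to protect it against every scenario in which only a limited number of coefficients deviate from their estimates. This raises two questions: how much profit the protection can cost, and how fast a protected solution can be found. For the knapsack problem, Monaci and Pferschy [8] answered the first question exactly. They answered the second for divisible items whose deviations are proportional to their weights.

In this paper we give new proofs of both answers. The first is the headline result of [8], namely Theorems 3.1 and 3.2 there. Its original proof is already short, and we reduce it to a few lines of direct argument for each case. The second, Theorem 5.2 of [8], has by far the longest proof in that paper, and here the gain is much larger. Our proof needs no description of the optimal solutions, no case analysis of updates and no data structure other than arrays, and it applies to arbitrary deviations. All proofs are self-contained. Statement numbers refer to the preprint version of [8].

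We are given a set $N=\{1,\dots,n\}$ of items with profits $p_j>0$ and weights $w_j>0$, and a knapsack of capacity 1. The *Knapsack Problem* (KP) is

$$\max\Big\{\sum_{j\in N}p_jx_j \;:\; \sum_{j\in N}w_jx_j\le1,\ x\in\{0,1\}^n\Big\},$$

see Kellerer, Pferschy and Pisinger [6]. The *efficiency* of item $j$ is $p_j/w_j$, and the weight of a set of items is the sum of their weights $w_j$. We write $a^+=\max\{a,0\}$. Running times count arithmetic operations and comparisons.

## 2. The Uncertain Setting

The weight of item $j$ may grow by up to $\overline w_j\ge0$, and this may happen for at most $\Gamma$ items, where $\Gamma\ge1$ is an integer. A vector $x\in[0,1]^n$ is *robust* if

$$\sum_{j\in N}w_jx_j+\beta(x)\le1,\qquad\text{where}\quad\beta(x)=\max_{S\subseteq N,\ |S|\le\Gamma}\ \sum_{j\in S}\overline w_jx_j. \tag{2.1}$$

A set of items is robust if its incidence vector is. The *Robust Knapsack Problem* (RKP) asks for a robust set of maximum profit, and the *fractional* (RKP) for a robust vector of maximum profit. We denote the optimal values of (KP) and (RKP) by $z$ and $z^R$, and those of their fractional versions by $\overline z$ and $\overline z^R$. Let $\delta=\max_j\overline w_j/w_j$, which is called $\delta_{\max}$ in [8]. In §3 we adopt the standing assumption of [8] that every single item is robust, i.e.,

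$$w_j+\overline w_j\le1\qquad\text{for all } j\in N. \tag{2.2}$$

This assumption is not needed in §4.

Bertsimas and Sim [1, 2] expressed $\beta(x)$ by means of a single dual threshold, which reduces robust binary problems to a linear number of nominal ones. Monaci, Pferschy and Serafini [9] solved (RKP) by dynamic programming, and Joung, Oh and Lee [5] compared several of its linear relaxations. Shao [10] bounded the relaxations belonging to a finite set of thresholds simultaneously, in a multiple-choice setting. In the fractional (RKP) the threshold ranges over a continuum, and the finite set used for binary problems does not suffice (see the end of §4).

The only earlier proofs of the two results that we are aware of are those in [8]. The price of robustness is obtained there by splitting a nominal solution into robust groups and merging the two lightest groups for as long as possible. We keep the idea of a partition and the tight instances, but construct the partition directly. Removing one item to pay for the largest increase appears, for $\delta\le1$, in the proof of [8, Theorem 4.3]. Forming bundles whose weight lies between $h$ and $2h$ is a familiar device from bin packing.

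The algorithm of [8] for the fractional problem also varies a threshold, and maintains an optimal solution while doing so. Our approach is closest to that of Goerigk, Henke and Wulf [4, §3]. For a two-stage robust selection problem they split every variable in two at the threshold, and observed that the greedy order of the parts does not depend on the threshold. We use the same splitting. Their problem lets them list all breakpoints of the value function explicitly, whereas we locate the maximum by two rounds of binary search, in the manner of Megiddo's parametric search [7].

We treat the price of robustness in §3 and the algorithm in §4. The performance ratios of the fractional bound and of the greedy heuristic, studied in [8, §4], are not considered here.

## 3. Worst-Case Price of Robustness

For $\delta>0$ and $\Gamma\ge1$ let

$$R_{\delta,\Gamma}=\inf\frac{z^R}{z},\qquad\overline R_{\delta,\Gamma}=\inf\frac{\overline z^R}{\overline z},$$

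where the infima are taken over all instances that have these parameters and satisfy (2.2).

### 3.1. The Integer Case

**Theorem 3.1** (Monaci and Pferschy). *For all $\delta>0$,*

$$R_{\delta,\Gamma}=\frac1{1+k},\qquad\text{where } k=\begin{cases}\lceil\delta\rceil&\text{if }\Gamma=1,\\ \lceil2\delta\rceil&\text{if }\Gamma\ge2.\end{cases}$$

*Proof.* For the upper bound take any number $n\ge1+k$ of items with $p_j=1$, $w_j=1/(1+k)$ and $\overline w_j=\delta w_j$. Then (2.2) holds and $z=1+k$. Two items require a capacity of $(2+\delta)/(1+k)$ if $\Gamma=1$, and of $(2+2\delta)/(1+k)$ if $\Gamma\ge2$. This exceeds 1 in both cases, so $z^R=1$.

For the lower bound we remove at most $k$ robust sets from an optimal solution of (KP), in such a way that the rest is robust too. The best of these at most $1+k$ sets has profit at least $z/(1+k)$.

*Case $\Gamma=1$.* Remove the $k$ heaviest items (all items, if there are fewer). Each of them is robust by (2.2). The increase $\overline w_j\le kw_j$ of any remaining item fits into the space they have freed, so the rest is robust.

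*Case $\Gamma\ge2$.* Let $h=1/(2+2\delta)$, so that every set of weight at most $2h$ is robust. While the rest weighs more than $2h$, remove from it an inclusion-minimal subset of weight at least $h$. This subset is robust, since it is either a single item or the union of two proper subsets, each lighter than $h$. As $1-kh\le1-2\delta h=2h$, at most $k$ removals take place. □

### 3.2. The Fractional Case

For divisible items it is enough to scale the nominal solution.

**Theorem 3.2.** *For all $\delta>0$ and $\Gamma\ge1$,*

$$\overline R_{\delta,\Gamma}=\frac1{1+\eta},\qquad\text{where } \eta=\min\Big\{\delta,\ \frac{\Gamma\delta}{1+\delta}\Big\}.$$

*Proof.* For the upper bound let $w=\min\{1/\Gamma,\,1/(1+\delta)\}$. Take $\Gamma$ items with weight $w$, increase $\delta w$ and profit $(1+\delta)w$, and one item with weight 1, increase 0 and profit 1. Then (2.2) holds. The profit of any vector equals the left-hand side of the inequality in (2.1), so $\overline z^R\le1$. Packing the first $\Gamma$ items and filling up with the last one gives $\overline z\ge1+\Gamma\delta w=1+\eta$.

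For the lower bound let $x$ be optimal for the fractional (KP). We have $\beta(x)\le\delta\sum_jw_jx_j\le\delta$. Moreover, (2.2) gives $(1+\delta)\overline w_j\le\delta(w_j+\overline w_j)\le\delta$ for every $j$, so $\beta(x)\le\Gamma\delta/(1+\delta)$. Hence $\beta(x)\le\eta$, and $x/(1+\eta)$ is robust. □

The value stated in [8, Theorem 3.3] is $1/(1+\delta)$ for every $\Gamma\ge1$. It is correct for $\Gamma\ge1+\delta$. It is also correct for all $\Gamma$ if (2.2) is dropped, by the proof above with $w=1/\Gamma$ and $\eta=\delta$. Under (2.2), however, it is too small for $\Gamma<1+\delta$. For $\delta=\Gamma=1$, the instance used in [8] consists of two items with

$$p_j=w_j=\overline w_j=\tfrac12, \tag{3.1}$$

and it admits the robust vector $(\frac23,\frac23)$, whose profit is $\frac23$ rather than $\frac12$.

## 4. Exact Solution of the Fractional (RKP)

In this section the increases $\overline w_j\ge0$ are arbitrary. We write the optimum as the maximum of a concave function of one variable, give a formula for this function, and read off from the formula where its breakpoints can lie.

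### 4.1. Solution for a Fixed Threshold

We start from the identity of Bertsimas and Sim [1, 2],

$$\beta(x)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_{j\in N}(\overline w_jx_j-\theta)^+\Big\}.$$

Indeed, summing $\overline w_jx_j\le\theta+(\overline w_jx_j-\theta)^+$ over at most $\Gamma$ items shows that the expression in braces is at least $\beta(x)$. Equality holds when $\theta$ is the $\Gamma$th largest of the numbers $\overline w_jx_j$ (take $\theta=0$ if $\Gamma\ge n$). Thus $x\in[0,1]^n$ is robust if and only if, for some $\theta\in[0,1/\Gamma]$,

$$\sum_{j\in N}\big(w_jx_j+(\overline w_jx_j-\theta)^+\big)\le1-\Gamma\theta. \tag{4.1}$$

For $\theta\in[0,1/\Gamma]$ let $F(\theta)$ be the maximum profit of a vector $x\in[0,1]^n$ satisfying (4.1). Note that $x=0$ always does. The feasible pairs $(x,\theta)$ form a compact convex set. Hence *$F$ is concave and its maximum is $\overline z^R$.*

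Now cut each item $j$ at the fraction

$$t_j=\min\{1,\theta/\overline w_j\}\qquad(t_j=1\text{ if }\overline w_j=0)$$

into two divisible *pieces*:

- a lower piece of weight $w_jt_j$ and efficiency $p_j/w_j$;
- an upper piece of weight $(w_j+\overline w_j)(1-t_j)$ and efficiency $p_j/(w_j+\overline w_j)$.

Pieces of weight zero are kept. The efficiencies do not depend on $\theta$, so we sort the pieces once and for all. Let $e_1\ge\dots\ge e_{2n}$ be their efficiencies, put $e_{2n+1}=0$, and let $W_k(\theta)$ be the total weight of the first $k$ pieces.

**Lemma 4.1.** *For all $\theta\in[0,1/\Gamma]$,*

$$F(\theta)=\sum_{k=1}^{2n}(e_k-e_{k+1})\,\min\{W_k(\theta),\,1-\Gamma\theta\}. \tag{4.2}$$

*Once the pieces are sorted, $F(\theta)$ and a vector $x$ attaining it can be computed in $O(n)$ time.*

*Proof.* A packing of the pieces takes a fraction $u_j\in[0,t_j]$ of item $j$ from its lower piece and a fraction $v_j\in[0,1-t_j]$ from its upper piece. The vector $x=u+v\in[0,1]^n$ has the same profit, and since $\overline w_ju_j\le\theta$,

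$$w_jx_j+(\overline w_jx_j-\theta)^+\le w_ju_j+(w_j+\overline w_j)v_j.$$

Conversely, every $x\in[0,1]^n$ arises in this way with equality, by taking $u_j=\min\{x_j,t_j\}$. Hence $F(\theta)$ is the optimum of the nominal fractional knapsack problem on the pieces, with capacity $1-\Gamma\theta$.

If a packing takes total weight $Y_k$ from the first $k$ pieces, with $Y_0=0$, then its profit is

$$\sum_{k=1}^{2n}e_k(Y_k-Y_{k-1})=\sum_{k=1}^{2n}(e_k-e_{k+1})Y_k.$$

Clearly $Y_k\le\min\{W_k(\theta),1-\Gamma\theta\}$. Filling the knapsack in the sorted order, as in Dantzig's algorithm [3], gives equality for all $k$ and takes $O(n)$ time. □

### 4.2. Search for the Best Threshold

Let $J\subseteq[0,1/\Gamma]$ be a closed interval of positive length and $T$ a set of at most $2n$ numbers. The points of $T$ in the interior of $J$ divide $J$ into closed intervals, which we call *cells*.

**Lemma 4.2.** *In $O(n\log n)$ time one can find at most two cells whose union contains a maximizer of $F$ over $J$.*

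*Proof.* Sort the endpoints of the cells as $\theta_0<\dots<\theta_m$. Let $i$ be the first index with $F(\theta_i)\ge F(\theta_{i+1})$, or $i=m$ if there is none. By concavity this inequality holds for all later indices as well, so binary search finds $i$ with $O(\log n)$ evaluations of $F$, each taking $O(n)$ time. Again by concavity, $F\le F(\theta_i)$ on $J$ outside the one or two cells that have $\theta_i$ as an endpoint. Return these cells. □

We call this procedure Search$(J,T)$. The algorithm in Fig. 4.1 applies it in two rounds. The first round makes the functions $W_k$ affine, and the second makes $F$ affine.

> **begin**
>
> 1. sort the $2n$ pieces by nonincreasing efficiency and set $C:=\emptyset$;
> 2. **for each** cell $J$ returned by Search$([0,1/\Gamma],\{\overline w_1,\dots,\overline w_n\})$ **do**
> 3. &emsp;let $T$ be the set of points inside $J$ where some $W_k(\theta)-(1-\Gamma\theta)$ changes sign;
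> 4. &emsp;add to $C$ the endpoints of the cells returned by Search$(J,T)$;
> 5. **end for**
> 6. choose $\theta^*\in C$ with the largest value of $F$;
> 7. return the vector $x$ given by Lemma 4.1 for $\theta^*$;
>
> **end.**

FIG. 4.1. *Algorithm for the fractional (RKP).*

**Theorem 4.3.** *For every integer $\Gamma\ge1$ and arbitrary increases $\overline w_j\ge0$, the algorithm of Fig. 4.1 computes an optimal solution of the fractional (RKP) in $O(n\log n)$ time.*

*Proof.* A cell $J$ in step 2 has no $\overline w_j$ in its interior. Thus every $t_j$, and with it every $W_k$, is an affine function of $\theta$ on $J$. Each of the $2n$ functions $W_k(\theta)-(1-\Gamma\theta)$ therefore changes sign at most once in $J$. Their values at the two ends of $J$ are given by prefix sums, and $T$ is obtained from these values in $O(n)$ time.

On a cell in step 4 none of these functions changes sign. So each minimum in (4.2) is attained by the same argument throughout the cell, and $F$ is affine there. By Lemma 4.2 one of these cells contains a maximizer of $F$ over $[0,1/\Gamma]$, and hence one of its endpoints is a maximizer. It follows that $F(\theta^*)=\overline z^R$. The returned vector has this profit and satisfies (4.1), so it is robust and optimal.

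The total work consists of one sorting, at most three calls of Search and $O(n)$ further operations. □

Theorem 5.2 of [8] is the special case in which $\overline w_j=\delta w_j$ for all $j$.

The second round cannot be omitted. For instance (3.1) with $\Gamma=1$, formula (4.2) gives

$$F(\theta)=\tfrac12\min\{2\theta,1-\theta\}+\tfrac12(1-\theta)\qquad\text{for }0\le\theta\le\tfrac12.$$

The thresholds $0$ and $\overline w_j=\frac12$ both yield the value $\frac12$, whereas the optimum $\frac23$ is attained at $\theta=\frac13$.

## 5. Conclusions

We gave short proofs of two results of Monaci and Pferschy. When every item fits on its own, the price of robustness follows by removing from a nominal solution either its $\lceil\delta\rceil$ heaviest items or at most $\lceil2\delta\rceil$ minimal bundles. The $O(n\log n)$ bound for the fractional problem follows from formula (4.2) and two rounds of binary search, and it holds for arbitrary increases. Since the nominal fractional problem can be solved in linear time [6], it would be interesting to see whether an equally short argument gives linear time in the robust case.
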